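# Q-Stop: Sharp Worst-Case Bounds for Stopping Multi-Step Retrieval via Exact Q-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step retrieval agents must decide when their evidence is complete. Q-RAG stops once its Q-value falls below a threshold, and calls a stop perfect if it occurs exactly at the last supporting fact. However, this rule has been compared only with an oracle that sees the ground truth.

In this work, we determine how much a stopping rule with the same information as the critic can gain in the worst case. We assume a fixed retrieval policy and an exact, undiscounted critic for a unit reward on completing the evidence. The episode distribution and the finite budget are arbitrary.

The best threshold makes at most $1+1/\sqrt2\approx1.707$ times as many errors as the optimal rule, and this factor is sharp. We also find the full trade-off between early, perfect and late stops. For rules that read the entire history of Q-values, the sharp factor is $1.586\ldots$, attained by a rule with one scalar of memory. A second exact prediction head lowers the sharp factor to $4/3$.

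## 1 Introduction

Retrieval-augmented systems answer multi-hop questions by collecting evidence over several steps. Stopping early loses a supporting fact, while stopping late adds cost and distracting text. Value-based retrievers have a convenient stopping signal, because their critic already predicts whether further retrieval will be rewarded.

Q-RAG (Sorokin et al., 2025, Appendix B) stops at the first Q-value below a tuned threshold. It reports perfect-stop rates of 89.2% on HotPotQA and 99.2% on BabiLong QA2, against an oracle that never errs. The remaining errors have two possible causes. The agent may lack the information to recognize complete evidence, or the stopping rule may waste information that the agent has. An oracle comparison cannot separate these causes.

In this work, we find the exact worst-case size of the second one. It persists even with an exact critic. The Q-value measures whether the evidence is complete *by now*, whereas a perfect stop requires that it became complete *just now*.

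For the exact-critic model of Section 3.1, our contributions are the following:

- We prove that no stopping rule removes more than a fraction $\sqrt2-1$ of the errors of the best threshold, or adds more than $1/e$ to its perfect-stop rate. Both constants are sharp, and both follow from an exact trade-off.
- We introduce Q-Stop and prove that its worst-case error ratio is optimal among all rules that read only Q-values.
- We find the sharp error ratio with a second prediction head. For episodes that always succeed, we also find the worst-case dependence of threshold rules on the mean completion time.

## 2 Related Work

There are several approaches to stopping iterative retrieval. One line of work uses a separate controller or verifier, as in Stop-RAG (Park et al., 2025), HALT (Roh & Han, 2026) and Luo (2026). Zhou et al. (2026) give conformal coverage guarantees, and Kim et al. (2026) derive a cost-sensitive threshold for a single stop-or-expand decision. In contrast, we compare entire classes of rules with the optimal sequential rule. We know of no earlier distribution-free comparison of this kind for the perfect-stop rate.

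A different direction is Bayesian change detection, which is closest to our setting. A threshold on an exact Q-value is the posterior threshold of Shiryaev (1963), designed to balance false alarms against expected delay. Bojdecki (1979) instead maximized the probability of stopping at or near the change. With a geometric prior and conditionally independent observations, the exact-hit criterion leads to the Shewhart test (see Moustakides, 2014). Our two-head rule reduces to that test in that model. Unlike these results, ours allow arbitrary priors and dependence.

Sharp comparisons between observers are the subject of prophet inequalities. Samuel-Cahn (1984) compared thresholds with a prophet for independent variables. For arbitrary $[0,1]$-valued sequences with optimal stopping value $x$, Hill & Kertz (1983) bounded the prophet's value by $x-x\log x$. In our comparison both observers act online, and the weaker one sees a statistic other than the payoff.

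We borrow several ideas. Our examples use the rise-or-fall-to-zero martingales of the prophet literature and the record process of the secretary problem (Gilbert & Mosteller, 1966). Q-Stop spends just enough stopping probability to protect its guarantee, like the threat-based strategies of El-Yaniv et al. (2001).

## 3 Methods

### 3.1 Preliminaries

Fix a retrieval policy and run it for a budget of $T\ge1$ steps. Let $\mathcal F_t$ be the agent's information after $t$ retrievals, with $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$. Let $\tau\in\{1,\dots,T\}$ be the first step at which all supporting facts have been collected. If this never happens, the episode *fails* and we set $\tau=-1$. The agent need not observe $\tau$.

An **instance** is any such filtration together with $\tau$. It is *failure-free* if $\tau\ge1$ almost surely. Define

$$
Q_t=\mathbb P(\tau>t\mid\mathcal F_t),\qquad h_t=\mathbb P(\tau=t\mid\mathcal F_t),\qquad \ell_t=\mathbb P(\tau<t\mid\mathcal F_t),
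$$

and write $\pi_t=1-Q_t=\ell_t+h_t$. Note that $Q_T=0$.

Thus $Q_t$ is the exact undiscounted value of continuing when a unit reward is paid at step $\tau$ and nothing is paid otherwise. This is our model of the critic in Q-RAG's stopping experiments. That paper does not spell out the reward used in those experiments, but its tables indicate Q-values near zero after completion.

A **rule** is a stopping time $\sigma\in\{0,\dots,T\}$ of $(\mathcal F_t)$. Its early, perfect and late rates are

$$
\alpha=\mathbb P(\sigma<\tau),\qquad p=\mathbb P(\sigma=\tau),\qquad \lambda=\mathbb P(\sigma>\tau).
$$

Failed episodes count as late for every rule. The *error* of a rule is $1-p$, and $p^\star$ denotes the largest perfect rate of any rule.

### 3.2 Classes of stopping rules

We consider four classes. Each rule stops at $T$ if it has not stopped before.

- **Threshold rules** stop when $Q_t<\theta$, for a fixed $\theta\in(0,1]$. This is the Q-RAG rule.
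- **Memoryless rules** stop when $Q_t\in A_t$, for arbitrary Borel sets $A_t$. They include fixed budgets and step-dependent thresholds.
- **History rules** decide at step $t$ from $Q_0,\dots,Q_t$.
- **Two-head rules** stop when $Q_t<zh_t$, for a fixed $z>0$.

Let $w_{\rm thr}\le w_{\rm mem}\le w_{\rm hist}$ and $w_{\rm two}$ be the suprema of the perfect rate over these classes. Each class may therefore be tuned to the instance. Independent randomization does not increase these suprema.

The **error ratio** of a class is the least $C$ such that $1-w\le C(1-p^\star)$ on all instances, of all budgets.

### 3.3 Q-Stop

Let $c$ be the positive solution of $\frac1{4c}-c=1-\log 2$, that is,

$$
c=\tfrac12\Big(\sqrt{1+(1-\log2)^2}-(1-\log 2)\Big)=0.36958\ldots \tag{1}
$$

Q-Stop is a history rule that thresholds a running statistic $d_t$.

> **Algorithm 1: Q-Stop**
>
> 1. Set $d_{-1}=c$ and draw $U$ uniformly from $(c,1)$.
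> 2. For $t=0,\dots,T$:
>    - Set $\pi_t=1-Q_t$.
>    - If $\pi_t>d_{t-1}$, set $d_t=d_{t-1}+1-d_{t-1}/\pi_t$. Otherwise set $d_t=d_{t-1}$.
>    - Stop if $d_t>U$.

## 4 Results

Table 1 summarizes the error ratios. All proofs are in the appendices.

**Table 1.** Exact worst-case constants for an exact critic.

| Class | Error ratio | Largest removable share of errors |
|---|---|---|
| Threshold (Q-RAG) | $1+1/\sqrt2\approx1.707$ | $\sqrt2-1\approx41.4\%$ |
| Memoryless | $1+1/\sqrt2$ | $\sqrt2-1$ |
| History (attained by Q-Stop) | $1/(1-c)\approx1.586$ | $c\approx37.0\%$ |
| Two-head | $4/3$ | $25\%$ |

### 4.1 Threshold rules with a finite budget

**Theorem 1 (Error ratio of thresholds).** Let $\kappa_T=\sqrt{T/(2T+2)}$.

(a) In every instance with budget $T$, every rule satisfies $p-w_{\rm thr}\le2\kappa_T\sqrt{\alpha\lambda}$. Consequently,
$$1-w_{\rm thr}\le(1+\kappa_T)(1-p^\star).$$

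(b) Draw $\theta$ so that $\theta/(1-\theta)$ is uniform on $(0,1/\kappa_T)$. Apply this threshold to any adapted estimates $\hat Q_t$ with $\mathbb E\max_t|\hat Q_t-Q_t|\le\eta$. The expected error is at most $(1+\kappa_T)(1-p^\star)+9\eta$.

(c) For every $T\ge2$, some instance with budget $T$ and $p^\star<1$ has
$$1-w_{\rm thr}\ge\Big(1+\kappa_T-\tfrac12(2/3)^{T-2}\Big)(1-p^\star).$$

### 4.2 The exact trade-off

The next result describes which early, perfect and late rates are compatible with a given threshold performance.

**Theorem 2 (Attainable region).**

(a) In every instance, every rule with $\lambda>0$ satisfies, with $w=w_{\rm thr}$,

$$
\alpha\ \ge\ \sum_{k\ge2}\frac{\big(p-(k-1)w\big)_+^{\,k}}{k!\,\lambda^{k-1}}. \tag{2}
$$

(b) Conversely, suppose that $p,\lambda>0$ and $\alpha,w\ge0$ satisfy $\alpha+p+\lambda=1$ and (2). For every $\varepsilon>0$, there is a failure-free instance with $w_{\rm mem}\le w+\varepsilon$ in which some rule has rates exactly $(\alpha,p,\lambda)$.

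**Corollary 1 (Room for improvement).** Every instance satisfies

$$
p^\star-w_{\rm thr}\le\min\big\{1/e,\ (\sqrt2-1)(1-w_{\rm thr})\big\}.
$$

The constant $1/e$ is sharp even with $w_{\rm hist}$ in place of $w_{\rm thr}$. For every $w\in[1-1/\sqrt2,1)$ and $\varepsilon>0$, some instance has $w_{\rm mem}\le w+\varepsilon$ and $p^\star\ge w+(\sqrt2-1)(1-w)$.

The extremal example for $1/e$ is the secretary problem, with $\tau$ the position of the best candidate. There $Q_t=1-t/T$ in every episode, so an exact critic reveals nothing about which episode is being played.

### 4.3 The best possible use of Q-values

The secretary problem shows that history rules have error ratio at least $e/(e-1)=1.5819\ldots$ The true constant is slightly larger.

**Theorem 3 (Optimality of Q-Stop).** On every instance, the expected error of Q-Stop is at most $(1-p^\star)/(1-c)$, where $1/(1-c)=1.5862\ldots$ No smaller factor holds for the best history rule, even on failure-free instances.

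### 4.4 Reading the Q-RAG measurements

Table 2 applies Theorem 1(a) to the published numbers. Q-RAG discards failed episodes, so we multiply its perfect rate by the success rate, apply the theorem, and convert back. The success rate is the Fact EM at the lowest reported threshold.

This is only an illustration. It treats the learned critic as exact and undiscounted, the sample rates as probabilities, and the best tabulated threshold as optimal.

**Table 2.** Perfect-stop rates among successful episodes.

| Dataset | $T$ | Success rate | Reported | Ceiling for any rule |
|---|---|---|---|---|
| HotPotQA | 5 | 0.968 | 0.892 | 0.948 |
| BabiLong QA2 | 6 | 0.996 | 0.992 | 0.997 |

## 5 Ablation Study

To identify the source of the loss, we vary the inputs of the rule and the length of the episode.

### 5.1 Adding a completion head

The probability $h_t$ is the conditional mean of the reward just earned. It can therefore be fitted from the same supervision as $Q_t$, without another Bellman recursion.

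**Theorem 4 (Two heads).** Every instance satisfies

$$
1-w_{\rm two}\le\tfrac43(1-p^\star),\qquad p^\star\le w_{\rm two}\big(1+\log(1/w_{\rm two})\big),
$$

where the last expression is read as $0$ at $w_{\rm two}=0$. The factor $4/3$ cannot be lowered even for rules that read the whole history of $(Q_t,h_t)$.

By the second inequality, $w_{\rm two}$ cannot tend to zero unless $p^\star$ does. Rules that read only Q-values have no such protection.

### 5.2 Sensitivity to episode length

**Theorem 5 (Exponential decay).** Every failure-free instance satisfies
$$w_{\rm thr}\ge e^{-2}\exp(-\mathbb E\tau/e).$$
There are failure-free instances with arbitrarily large $\mathbb E\tau$ for which $w_{\rm thr}\le3\exp(-\mathbb E\tau/e)$ and $p^\star\ge1/5$.

## 6 Conclusion

This work determined how far Q-value stopping can be improved when the retrieval policy is fixed and the critic is exact. Any rule with the same information retains at least $2-\sqrt2\approx58.6\%$ of the error rate of the best threshold. Reading the Q-history lowers the worst-case error ratio from $1.707$ to $1.586$, and a completion head lowers it to $4/3$.

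The extremal instances are abstract and may need long budgets, and we have not evaluated the new rules on trained retrievers. Open questions include the finite-budget constants in Theorems 3 and 4 and the analogue of (2) for history rules.

## A Two lemmas

Write $Z_t=Q_t/\pi_t\in[0,\infty]$ for the odds that completion still lies ahead, and use the convention $0\cdot\infty=0$. The threshold rules are

$$\sigma_z=\min\{t:Z_t<z\},\qquad z=\theta/(1-\theta)\in(0,\infty].$$

For a rule $\sigma$ and a nonnegative $\mathcal F_\sigma$-measurable $X$, splitting over the values of $\sigma$ gives $\mathbb E[X\mathbf 1_{\tau=\sigma}]=\mathbb E[Xh_\sigma]$. The same identity holds for $\{\tau>\sigma\}$ with $Q_\sigma$, and for $\{\tau<\sigma\}$ with $\ell_\sigma$. We also use $h_tZ_t\le Q_t$, which follows from $h_t\le\pi_t$.

The first lemma is a weighted form of the argument behind Doob's maximal inequality.

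**Lemma 1 (Transfer by odds).** Let $\Delta_t\ge0$ be adapted, with $\sum_{t=0}^{T-1}\Delta_tZ_t\le K<\infty$ almost surely. Every rule $\sigma$ with late rate $\lambda$ satisfies

$$
\mathbb E\Big[\mathbf 1_{\tau\ge\sigma}\sum_{t<\sigma}\Delta_t\Big]\le K\lambda .
$$

*Proof.* The hypothesis forces $\Delta_t=0$ where $\pi_t=0$, so $\Delta_tQ_t=\Delta_tZ_t\pi_t$. Since $\{t<\sigma\}\in\mathcal F_t$,

$$
\mathbb E[\mathbf 1_{t<\sigma\le\tau}\Delta_t]\le\mathbb E[\mathbf 1_{t<\sigma}\Delta_tQ_t]
=\mathbb E[\mathbf 1_{\tau\le t<\sigma}\Delta_tZ_t]\le\mathbb E[\mathbf 1_{\tau<\sigma}\Delta_tZ_t].
$$

Sum over $t<T$. ∎

The second lemma is a discrete version of the multiplicative construction of random times (see Li & Rutkowski, 2012).

**Lemma 2 (Building instances).** Let $(\ell_t,\pi_t)$ be adapted processes satisfying

$$
0\le\ell_t\le\pi_t\le1,\qquad\pi_0=0,\qquad\pi_T=1,\qquad\mathbb E[\ell_t\mid\mathcal F_{t-1}]=\pi_{t-1}.
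$$

Then they are the processes $(\ell_t,\pi_t)$ of a failure-free instance.

*Proof.* With $0/0=0$, draw $\tau$ from the conditional distribution function

$$\mathbb P(\tau\le t\mid\mathcal F_T)=\prod_{u=t+1}^T\ell_u/\pi_u.$$

This is nondecreasing in $t$ and equals $1$ at $t=T$. It vanishes at $t=0$ because $\ell_1=0$. Backward induction on $n$, using $\mathbb E[\ell_n\mid\mathcal F_{n-1}]=\pi_{n-1}$, gives

$$
\mathbb P(\tau\le t\mid\mathcal F_n)=\pi_n\prod_{u=t+1}^n\ell_u/\pi_u\qquad(t\le n\le T).
$$

The cases $n=t$ and $n=t+1$ give $\pi_t$ and $\ell_{t+1}$. ∎

We describe such instances by the moves of $(\ell,\pi)$, and three moves recur.

- A **hold** has $\ell_t=\pi_t=\pi_{t-1}$. Once $\pi=1$, the process holds until $T$.
- A **drift** raises $\pi$ deterministically, with $\ell_t=\pi_{t-1}$ and increments $h_t\le\rho$. Here $\rho>0$ may be as small as we wish.
- A **record step** takes $\pi$ from $(i-1)/m$ to $i/m$. Independently of the past, it sets $\ell=0$ with probability $1/i$ (a record), and $\ell=\pi$ otherwise. The mean of $h$ is $1/m$.

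Suppose record steps $i=n+1,\dots,m$ are taken, with $n\ge1$. Stopping at the first record has perfect rate

$$
\sum_{i=n+1}^m\frac n{i-1}\cdot\frac1i\cdot\frac im\ \ge\ \frac nm\log\frac mn. \tag{3}
$$

## B Proof of Theorem 1

**A random threshold.** Fix a rule $\sigma$ and $v>0$, and let $z$ be uniform on $(0,v)$. Put $M_{-1}=v$, $M_t=\min(M_{t-1},Z_t)$ and $\Delta_t=M_{t-1}-M_t$.

We have $\sigma_z=\sigma$ whenever $Z_\sigma<z\le M_{\sigma-1}$. On $\{\sigma=\tau\}$ the odds $Z_\sigma$ are almost surely finite. Hence

$$
\mathbb P(\sigma_z=\tau)\ge\frac1v\,\mathbb E\big[\mathbf 1_{\sigma=\tau}(M_{\sigma-1}-Z_\sigma)\big]
=p-\frac1v\mathbb E[h_\sigma Z_\sigma]-\frac1v\mathbb E\Big[\mathbf 1_{\sigma=\tau}\sum_{t<\sigma}\Delta_t\Big].
$$

The first expectation on the right is at most $\mathbb EQ_\sigma=\alpha$.

For the second, note that $Z_t=M_t$ whenever $\Delta_t>0$. The $T+1$ numbers $\Delta_0,\dots,\Delta_{T-1},M_{T-1}$ sum to $v$. By Cauchy–Schwarz,

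$$
\sum_{t<T}\Delta_tZ_t=\frac12\Big(v^2-M_{T-1}^2-\sum_{t<T}\Delta_t^2\Big)\le\frac{v^2}2\cdot\frac T{T+1}=\kappa_T^2v^2.
$$

Lemma 1 now gives

$$
w_{\rm thr}\ge\mathbb P(\sigma_z=\tau)\ge p-\alpha/v-\kappa_T^2v\lambda. \tag{4}
$$

Optimizing over $v$ proves the first claim of (a). The choice $v=1/\kappa_T$ makes the right side $p-\kappa_T(1-p)$, which proves the second.

**An inexact critic.** For $v=1/\kappa_T\in(\sqrt2,2]$, the threshold $\theta=z/(1+z)$ has density at most $(1+v)^2/v\le9/2$. The proof of (4) counted only thresholds in the interval $(Q_\sigma,\min_{t<\sigma}Q_t]$. Replacing $Q$ by $\hat Q$ moves each endpoint by at most $\max_t|\hat Q_t-Q_t|$. The bound therefore loses at most $9\eta$, which proves (b).

**A nearly extremal instance.** Put $\delta=2\kappa_T/T$, so that $\sum_{j=1}^Tj\delta^2=1$ and $T\delta<2$. The agent learns the episode's type at time $0$. We give unnormalized weights.

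- Type $A$ fails with weight $1$, and has $\tau=t$ with weight $\delta$ for each $t=1,\dots,T$. Completion is announced immediately. Until then, $Z_t=(T-t)\delta$.
- Type $B_j$, for $1\le j\le T$, has weight $\delta(1+j\delta)$ and never fails. For $1\le t<T$, it has $\tau=t$ with probability $1/(1+j\delta)$ given $\tau\ge t$. Completion is announced one step late. Thus $Z_t=j\delta$ when $1\le t\le\min(\tau,T-1)$.

The total weight is $2+4\kappa_T$. Consider the rule that waits for the announcement on $A$ and stops at step $1$ on each $B_j$. Its late weight is $1$ and its early weight is $\sum_jj\delta^2=1$.

The threshold $\sigma_z$ has perfect weight $\delta\cdot\#\{j\le T:j\delta\ge z\}$ on $A$. On $B_j$ its perfect weight is $\delta$ if $j\delta<z$. Otherwise it is perfect on $B_j$ only when $\tau=T$, which has weight

$$
j\delta^2\Big(\frac{j\delta}{1+j\delta}\Big)^{T-2}\le j\delta^2(2/3)^{T-2}.
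$$

Every threshold therefore has perfect weight at most $2\kappa_T+(2/3)^{T-2}$. Its error weight is at least $2+2\kappa_T-(2/3)^{T-2}$, against $2$ for the rule above. This proves (c). ∎

## C Proof of Theorem 2 and Corollary 1

For $\lambda>0$ and $w\ge0$, define

$$
G(u)=\sum_{k\ge1}\frac{(u-(k-1)w)_+^k}{k!\,\lambda^k}.
$$

This function is convex and nondecreasing, and it vanishes for $u\le0$. Termwise integration gives the delay equation

$$
\lambda G(u)=\int_0^u\big(1+G(x-w)\big)\,dx\qquad(u\ge0). \tag{5}
$$

Inequality (2) is equivalent to $\lambda G(p)\le1-\lambda$.

**The inequality.** Assume $p>0$, since otherwise there is nothing to prove. Let $\nu(A)=\mathbb P(A\cap\{\sigma=\tau\})$, a measure of mass $p$. For $A\in\mathcal F_\sigma$,

$$
\int_A(1+Z_\sigma)\,d\nu\le\mathbb E[\mathbf 1_A(h_\sigma+Q_\sigma)]=\mathbb P(A,\ \tau\ge\sigma). \tag{6}
$$

For finite $z>0$, put $D_z=\{\sigma_z<\sigma\}$. Apply (6), and then Lemma 1 with $\Delta_t=\mathbf 1_{t=\sigma_z}$, to get

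$$
\int_{D_z}(1+Z_\sigma)\,d\nu\le z\lambda. \tag{7}
$$

On $\{Z_\sigma<z\}\setminus D_z$ we have $\sigma_z=\sigma$. Therefore

$$
\nu(Z_\sigma<z)\le\nu(D_z)+w. \tag{8}
$$

Let $\zeta(u)=\inf\{z:\nu(Z_\sigma\le z)\ge u\}$ for $0<u<p$. Set $I(u)=\int_0^u(1+\zeta)$ on $[0,p]$, and $I(u)=0$ for $u<0$. The integral of a function over a set of given mass is at least the integral of its lowest quantiles of that mass. Thus

$$\int_A(1+Z_\sigma)\,d\nu\ge I(\nu(A)).$$

If $z>\zeta(u)$, then (8) gives $\nu(D_z)\ge u-w$, and (7) gives $I(u-w)\le z\lambda$. Hence $\zeta(u)\ge I(u-w)/\lambda$, and so

$$
I(u)\ge u+\frac1\lambda\int_0^uI(x-w)\,dx\qquad(0\le u\le p).
$$

Starting from $I\ge0$, repeated substitution bounds $I$ below by every partial sum of $\lambda G$. Finally, (6) on the whole space gives $I(p)\le1-\lambda$. This proves (a).

**The extremal instance.** Choose large integers $N,R,W$ and a small drift size $\rho$. Put $\delta=p/N$ and $m=\lceil w/\delta\rceil+1$. Define $z_j=0$ for $j\le0$, and

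$$
z_j=z_{j-1}+\frac\delta\lambda(1+z_{j-m})\quad(1\le j\le N).
$$

Write $s_j=1/(1+z_j)$ for all $j\le N$. Because $(m-1)\delta\ge w$, induction with (5) gives $z_j\le G(j\delta)$. In particular, $s_N\ge\lambda$.

At time $0$, the agent learns which of two branches it is in. With probability $1-\lambda/s_N$, the process simply drifts from $0$ to $1$.

In the other branch, it holds at $0$ for a uniform number of steps in $\{1,\dots,W\}$ and then drifts to $s_N$. It next visits the levels $j=N,N-1,\dots,1$. At level $j$ it has $\pi=s_j$ at $R^j$ consecutive times, holding between them, and then makes one of two moves:

- With probability $s_j/s_{j-1}$, it moves to $(\ell,\pi)=(s_{j-1},s_{j-1})$, which is level $j-1$.
- Otherwise it moves to $(0,s_{j-m})$ and afterwards drifts to $1$. We call this move *signal $j$*.

Take $T=W+C$, where $C$ does not depend on $W$ and every path reaches $1$ before $T$. Lemma 2 applies.

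Level $j$ is reached with probability $\lambda/s_j$. Signal $j$ therefore has probability $\lambda(z_j-z_{j-1})=\delta/s_{j-m}$, and at that signal $h=s_{j-m}$. Stopping there contributes exactly $\delta$ to the perfect rate and nothing to the late rate.

Consider the rule that stops at time $0$ on the first branch, and otherwise at the signal or on reaching level $0$. It has perfect rate $N\delta=p$ and late rate $\lambda$, hence early rate $\alpha$.

**Memoryless rules catch few signals.** Write a memoryless rule as stopping when $\pi_t\in A_t$. Stops away from signals contribute at most $\rho$ in total.

The index $j$ and time $t$ of a signal determine the preceding path of $\pi$. Say that $j$ is *caught at $t$* if this path is possible and the rule stops on it at $t$. Each caught pair contributes $\delta/W$.

Suppose that $j$ and $j'\ge j+m$ are both caught at $t$. Put $i=j'-m$, so that $j\le i\le N$. Catching $j'$ requires $s_i\in A_t$. Catching $j$ requires passing level $i$ without stopping. With $K=1+\sum_{n=j}^{i-1}R^n\le2R^{i-1}$, we obtain

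$$
s_i\in A_t,\qquad s_i\notin A_{t'}\quad\text{whenever }K\le t-t'<K+R^i. \tag{9}
$$

Fix $(i,j)$. Within a block of $R^i$ consecutive times, any two times satisfying (9) differ by less than $K$. Each block thus contains at most $K$ such times, and there are at most $2T/R+2R^N$ in total.

At a time satisfying (9) for no pair, at most $m$ indices are caught. At any time, at most $N$ are caught. Consequently,

$$
w_{\rm mem}\le\rho+\frac\delta W\Big(Tm+N^3\big(2T/R+2R^N\big)\Big).
$$

As $W\to\infty$, the right side has limit at most $\rho+w+2\delta+2N^2/R$. Choose $N$, then $R$ and $\rho$, and finally $W$. This proves (b). ∎

**Proof of Corollary 1.** The bound $(\sqrt2-1)(1-w_{\rm thr})$ follows from Theorem 1(a), since $\kappa_T<1/\sqrt2$.

For the bound $1/e$, fix a rule and put $w=w_{\rm thr}$. If $\lambda=0$, Theorem 1(a) gives $p\le w$. Otherwise let $x(u)=\lambda(1+G(u))$, so that $x(0)=\lambda$ and $x(p)\le1$. For $u>0$, equation (5) and convexity give

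$$
x'(u)=x(u-w)/\lambda\ge1,\qquad x(u)\le x(u-w)+wx'(u)=(\lambda+w)x'(u).
$$

Changing variables yields

$$
p\le\int_\lambda^1\min\Big\{1,\frac{\lambda+w}y\Big\}\,dy.
$$

If $\lambda+w\ge1$, the integral is at most $w$. Otherwise it equals $w+(\lambda+w)\log\frac1{\lambda+w}\le w+1/e$.

For sharpness of $1/e$, take record steps $i=1,\dots,T$ with denominator $T$. The Q-values are deterministic, so $w_{\rm hist}=1/T$. Formula (3) with $n=\lfloor T/e\rfloor$ gives $p^\star\ge1/e-o(1)$.

For the last claim, take $\alpha=\lambda=(1-w)/(2+\sqrt2)$ and $p=w+\sqrt2\lambda$. If $w\ge1-1/\sqrt2$, then $p\le2w$. Only the term $k=2$ remains in (2), and equality holds. Apply Theorem 2(b). ∎

## D Proof of Theorem 3

**A deterministic inequality.** Define the continuous nonnegative function

$$
B(x)=\begin{cases}\dfrac1{4x}-1+\log2,&0<x\le1/2,\\[4pt] x-1-\log x,&1/2\le x\le1.\end{cases}
$$

By (1), $B(c)=c$. We claim that

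$$
\frac{(y-x)(1-y)}x\le B(x)-B(y)\qquad(0<x\le y\le1). \tag{10}
$$

For $y\le1/2$, the right side is $(y-x)/(4xy)$, and (10) follows from $4y(1-y)\le1$. For $y\ge\max(x,1/2)$, we have

$$
\frac{\partial}{\partial y}\Big[\frac{(y-x)(1-y)}x+B(y)\Big]=(1-2y)\Big(\frac1x-\frac1y\Big)\le0.
$$

This reduces (10) to the case $y=\max(x,1/2)$, which is either trivial or already proved.

**The guarantee.** In Algorithm 1, put $\Delta_t=d_t-d_{t-1}$. Since $\pi_t\le1$ and $\pi_T=1$, the sequence $d_t$ is nondecreasing and ends at $1$. Given the episode, Q-Stop stops at $t$ with probability $\Delta_t/(1-c)$. Its perfect rate $q$ therefore satisfies

$$(1-c)q=\mathbb E\sum_t h_t\Delta_t\ge\mathbb E[h_\sigma\Delta_\sigma]$$

for every rule $\sigma$.

If $\Delta_t>0$, the update gives $Z_t=(1-d_t)/d_{t-1}$. Summing (10) along the sequence shows that $\sum_t\Delta_tZ_t\le B(c)=c$.

We also have $\pi_t(1-\Delta_t)\le d_{t-1}$ and $h_t=\pi_t-\ell_t\le\pi_t(1-\ell_t)$. Together with Lemma 1, these give

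$$
\begin{aligned}
p-(1-c)q&\le\mathbb E[h_\sigma(1-\Delta_\sigma)]\le\mathbb E[d_{\sigma-1}(1-\ell_\sigma)]\\
&=c(1-\lambda)+\mathbb E\Big[\mathbf 1_{\tau\ge\sigma}\sum_{t<\sigma}\Delta_t\Big]\le c.
\end{aligned}
$$

Hence $1-q\le(1-p)/(1-c)$.

**The matching instance.** Put $z=1/(2c)>1$, $b=1/(1+z)$ and $S=z^2+z+1$. All weights below are probabilities multiplied by $S$. Step $1$ moves to $(\ell,\pi)=(0,1/S)$. Step $2$ has three outcomes.

| Outcome | Weight | $(\ell_2,\pi_2)$ |
|---|---|---|
| I | $1+z$ | $(b,b)$ |
| II | $z^2-1$ | $(0,b)$ |
| III | $1$ | $(0,1)$ |

Fix a large integer $n$. After outcome II, the process drifts to $1$ with $\rho=1/(2n)$.

After outcome I, step $3$ moves weight $z-1$ to $(0,1)$ and weight $2$ to $(1/2,1/2)$. The latter branch then takes record steps $i=n+1,\dots,2n$ with denominator $2n$. All moves satisfy Lemma 2.

Consider the rule that stops at the first $t\ge2$ with $\ell_t=0$. Its perfect weight is $1$ on III and $z-1$ on II. By (3), its perfect weight on I is at least $z-1+\log2$. Thus

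$$
1-p^\star\le\frac{z^2-z+2-\log2}S=(1-c)\frac{z^2+1}S,
$$

where the equality is the defining equation of $c$.

Now consider a history rule. The Q-values are deterministic through step $1$, and stopping by then earns weight at most $1$.

A rule that continues earns at most $1$ on III, and must treat I and II alike at step $2$. Stopping on both earns $z-1$. Continuing on both earns at most $z-1$ from the move to $(0,1)$. All its other stops contribute probability at most $1/(2n)$, since records are independent of the Q-values.

It follows that $w_{\rm hist}\le z/S+1/(2n)$, that is,

$$
1-w_{\rm hist}\ge\frac{z^2+1}S-\frac1{2n}.
$$

Letting $n\to\infty$ completes the proof. ∎

## E Proof of Theorem 4

Write $w=w_{\rm two}$, and put $Y_t=Q_t/h_t$, with $Y_t=\infty$ when $h_t=0$. Fix a rule $\sigma$.

**The factor $4/3$.** Let $M_{-1}=3$, $M_t=\min(M_{t-1},Y_t)$ and $\Delta_t=M_{t-1}-M_t$. Averaging the two-head rule over $z$ uniform on $(0,3)$ gives $3w\ge\mathbb E\sum_th_t\Delta_t$.

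Multiply the identity $4=1+M_\sigma+\Delta_\sigma+\sum_{t<\sigma}\Delta_t$ by $\mathbf 1_{\sigma=\tau}$ and take expectations. Since $h_\sigma M_\sigma\le Q_\sigma$, and $t<\sigma=\tau$ implies $\tau>t$,

$$
4p\le1-\lambda+\mathbb E[h_\sigma\Delta_\sigma]+\mathbb E\sum_{t<\sigma}\Delta_tQ_t.
$$

If $\Delta_t>0$, then $\Delta_t\le3-Y_t$. Because $(3-y)(y-1)\le1$, this gives $\Delta_t(Y_t-1)\le1$. Hence $\Delta_tQ_t\le h_t\Delta_t+h_t$ at every step. Finally, $\mathbb E\sum_{t<\sigma}h_t\le\lambda$. Combining these bounds gives $4p\le1+3w$, as required.

**The logarithmic bound.** Put $r_t=1/(1+Y_t)$, so that $h_t=r_t(h_t+Q_t)$. Let $r^\star=\max_{0\le t\le\tau}r_t$, with $r^\star=0$ on failure.

For $a\in(0,1)$, the two-head rule with $z=1/a-1$ triggers at the first $t$ with $r_t>a$. At that time $h_t\ge a\,\mathbb P(\tau\ge t\mid\mathcal F_t)$, so $w\ge a\,\mathbb P(r^\star>a)$. Therefore

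$$
p=\mathbb E[r_\sigma\mathbf 1_{\tau\ge\sigma}]\le\mathbb Er^\star\le\int_0^1\min(1,w/a)\,da=w\big(1+\log(1/w)\big).
$$

**Sharpness.** The agent sees a fair coin at time $0$, and step $1$ moves to $(0,1/3)$. On heads, step $2$ moves to $(1/3,1)$. On tails, the process drifts to $1$.

Stopping at step $2$ on heads and at step $1$ on tails has perfect rate $1/2$. A rule that reads only the history of $(Q_t,h_t)$ cannot see the coin at step $1$. Whether it stops or continues there, its perfect rate is at most $1/3+\rho$. Letting $\rho\to0$ gives the ratio $4/3$. ∎

## F Proof of Theorem 5

**The lower bound.** Take any $\varepsilon>0$ with $w_{\rm thr}\le\varepsilon\le1$. Put $S_t=\max(\varepsilon,\pi_0,\dots,\pi_t)$, so that $S_0=\varepsilon$ and $S_T=1$.

If $S_t>S_{t-1}$, then $S_t=\ell_t+h_t$. Using $\log x\le x/e$,

$$
\log\frac{S_t}{S_{t-1}}=\frac{\ell_t+h_t}{S_t}\log\frac{S_t}{S_{t-1}}\le\frac{\ell_t}{eS_{t-1}}+h_t\int_{S_{t-1}}^{S_t}\frac{da}{a^2}.
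$$

Let $\phi(s)=\log s-s$, whose derivative is $(1-s)/s$. At every step it follows that

$$
\phi(S_t)-\phi(S_{t-1})\le\frac{(1-S_{t-1})\ell_t}{eS_{t-1}}+h_t\int_{S_{t-1}}^{S_t}\frac{da}{a^2}.
$$

Since $\mathbb E[\ell_t\mid\mathcal F_{t-1}]=\pi_{t-1}\le S_{t-1}$, the first term has mean at most $\mathbb EQ_{t-1}/e$. These bounds sum to $\mathbb E\tau/e$.

For $a\in[\varepsilon,1)$, the threshold $\theta=1-a$ stops at $t$ exactly when $S_{t-1}\le a<S_t$. The second terms therefore have total mean at most $\int_\varepsilon^1w_{\rm thr}\,a^{-2}da\le1$.

Summing gives $\log(1/\varepsilon)\le2+\mathbb E\tau/e$. Let $\varepsilon\downarrow w_{\rm thr}$.

**The matching instance.** Fix an integer $k\ge5$. Step $1$ moves to $(0,e^{-k})$. At each later step before $T$, a process at $\pi<1$ moves to $(e\pi,e\pi)$ with probability $1/e$, and to $(0,\pi)$ otherwise. Step $T$ moves to $(\pi_{T-1},1)$. Choose $T$ so large that $\mathbb P(\pi_{T-1}<1)\le e^{-k}$.

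A threshold can stop only at step $1$, at an upward move where $h=0$, or at step $T$ with $\pi_{T-1}<1$. Hence $w_{\rm thr}\le2e^{-k}$.

Each of the $k$ levels below $1$ is occupied for at most $e$ steps on average, so $\mathbb E\tau=\sum_t\mathbb EQ_t\le1+ek$. Thus

$$
w_{\rm thr}\le2e^{1/e}\exp(-\mathbb E\tau/e)\le3\exp(-\mathbb E\tau/e).
$$

By the lower bound, $\mathbb E\tau\to\infty$ as $k\to\infty$.

Finally, a move to $(0,1/e)$ occurs with probability at least $1-1/e-e^{-k}$. Stopping at the first such move gives $p^\star\ge(1-1/e-e^{-5})/e>1/5$. ∎
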